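# Generator-Mediated Bandits: Optimal Regret for Thompson Sampling with an Unknown Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generator-mediated bandit, an agent picks one of $K$ queries in one of $C$ contexts, a generator returns a random $d$-dimensional treatment, and that treatment determines the mean reward. For linear rewards and an unknown generator, Brooks et al. [2025] bound the Bayesian regret of Thompson sampling by $\widetilde{\mathcal O}(\sigma_1\sqrt{CKT}+\sigma_2 d\sqrt T)$, where $\sigma_1$ and $\sigma_2$ measure treatment noise and reward noise. The second term is a factor of $\sqrt d$ above their lower bound. We close this gap without changing the algorithm. For arbitrary independent priors on the two stages, the regret is
$$\mathcal O\big(\sigma_1\sqrt{CKT}+\sigma_2\sqrt{dT\log K}\big)$$
plus a term that does not depend on $T$. No logarithms are hidden, and neither term can be improved by more than a universal constant in general. For a pretrained treatment model with KL error $\varepsilon$, we also reduce the cost of that error from $T\sqrt{\varepsilon T}$ to $\sigma_1T\sqrt\varepsilon$.

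## 1 Introduction

Adaptive interventions that use generative models act on their users indirectly. A mobile health app may choose a prompt, but the user sees whatever message a language model writes in reply. Brooks et al. [2025] formalized this as the *generator-mediated bandit* and proposed a family of Thompson samplers for it, called GAMBITTS. The fully online variant, `foGAMBITTS`, learns the generator and the reward model together. The partially online variant, `poGAMBITTS`, relies on a treatment model fitted in advance.

Their Theorem 3 separates the two sources of uncertainty:
$$\mathrm{BR}^{fo}_T\le\widetilde{\mathcal O}\big(\sigma_1\sqrt{CKT}+\sigma_2d\sqrt T\big).\tag{1}$$
This improves on ignoring the treatment only when $d\ll\sqrt{CK}$. Their lower bound has $\sigma_2\sqrt{dT\log K}$ as its second term, which leaves open whether much richer embeddings are useful.

Two obstacles lie between these bounds. Confidence ellipsoids for adaptively collected data cost a factor of $\sqrt d$. In addition, the mean treatment of each query must be estimated, and treating that estimation error as misspecification of a linear bandit multiplies it by $\sqrt d$. We show that Thompson sampling pays neither cost.

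Our contributions are: $(a)$ a bound for `foGAMBITTS` with leading terms $\sigma_1\sqrt{CKT}+\sigma_2\sqrt{dT\log K}$, which is our main result, $(b)$ a companion bound for short horizons with the optimal additive term, $(c)$ matching lower bounds in the same Bayesian model, and $(d)$ a bound for `poGAMBITTS` in which the cost of offline error grows linearly in $T$.

## 2 Related Work

The closest work is Brooks et al. [2025], whose model and algorithms we study. We know of no improvement of (1). Much of the literature on mediator feedback assumes that the law of the mediator is known, including Lu et al. [2020], Eldowa et al. [2024] and Drazkowski et al. [2026]. Elahi et al. [2026] analyze Thompson sampling in contextual causal bandits through the entropy of the optimal policy, which can be as large as $C\log K$.

With a known, deterministic generator, our problem is a linear contextual bandit. Layered algorithms then attain $\widetilde{\mathcal O}(\sqrt{dT})$ regret for oblivious contexts [Chu et al., 2011; Li et al., 2019], while Jin [2026] shows that adaptive action sets force a polynomially larger rate. For Thompson sampling, the analysis of Neu et al. [2022] gives rates $\sqrt{dKT}$ and $d\sqrt T$ for general priors and $\sqrt{dT}$ for Gaussian priors, up to logarithms. In all of these results the features are visible before an action is chosen.

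We borrow three tools. The information chain rule and the rank inequality are from Russo and Van Roy [2016]. The independent "ghost" context was used for adversarial bandits by Neu and Olkhovskaya [2020]. The use of MOSS confidence widths to remove logarithms from Bayesian regret is due to Bubeck and Liu [2013]. Our new steps handle the unknown generator and are outlined in Section 4.2.

## 3 Problem Formulation and Notation

At time $t=1,\dots,T$, the agent $(i)$ sees a context $X_t$, $(ii)$ picks one of $K\ge2$ actions $A_t$, $(iii)$ sees a treatment $Z_t\in\mathbb R^d$ freshly drawn from $\xi^{\theta_1}_{X_t,A_t}$, and $(iv)$ receives a reward $Y_t$. Let $\mathcal D_t$ be the data from the first $t-1$ rounds, and let $\psi_{x,a}$ be the mean of $\xi^{\theta_1}_{x,a}$. We use the linear model of Brooks et al., with its normalization made explicit.

- Contexts are i.i.d. from a law $P_{\mathcal X}$ on $C$ points, independently of $\theta=(\theta_1,\theta_2)$.
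- The parameters $\theta_1\sim\pi_1$ and $\theta_2\sim\pi_2$ are independent. Also $\|\theta_2\|_2\le1$ and $\|Z_t\|_2\le B$.
- For almost every $\theta$ and every $(x,a)$, the variable $\langle\theta_2,Z-\psi_{x,a}\rangle$ is $\sigma_1$-subgaussian under $Z\sim\xi^{\theta_1}_{x,a}$.
- The conditional law of $Y_t$ depends only on $(X_t,Z_t,\theta_2)$, and under it $Y_t-\langle\theta_2,Z_t\rangle$ is $\sigma_2$-subgaussian.

Here $U$ is $s$-subgaussian if $\mathbb Ee^{\lambda U}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The priors are otherwise arbitrary laws on standard Borel spaces. In particular, $\pi_1$ may be nonparametric and may correlate different queries.

Let $A^*(x)$ maximize $\langle\theta_2,\psi_{x,a}\rangle$ over $a$. All ties are broken by one fixed rule. The Bayesian regret is
$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\big\langle\theta_2,\ \psi_{X_t,A^*(X_t)}-\psi_{X_t,A_t}\big\rangle .$$
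The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 4 Methodology: Analyzing Generator-Mediated Thompson Sampling

### 4.1 Fully and Partially Online Algorithms

In each round, `foGAMBITTS` draws $\theta_1$ and $\theta_2$ from their posteriors given $\mathcal D_t$ and plays the action that is optimal for this draw. The likelihood factorizes over the two stages, so the parameters remain independent given $\mathcal D_t$. The draw is therefore an exact sample from the joint posterior.

`poGAMBITTS` holds fixed an offline model $\xi^{off}_{x,a}$ with means $\psi^{off}_{x,a}$. It draws only $\theta_2$ from its posterior and maximizes the inner product of this draw with $\psi^{off}_{X_t,a}$. For this algorithm we treat $\theta_1$ as fixed. The offline model may be random, provided it is independent of $\theta_2$ and of the online randomness.

### 4.2 Outline of the Analysis

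We track information about the optimal action at a single ghost context. At most $\log K$ nats can be gained. The same budget applies to an observer who knows $\theta_2$ and learns only from treatments. This second budget controls the interaction between the two estimation errors.

The two budgets give a bound containing $\sigma_1\sqrt{CKT\log K}$. To remove its logarithm, we use the empirical mean treatments as features. We must then show that their sampling errors lie in directions that the agent is still exploring. This is delicate, because the agent chooses its queries after seeing those errors. We prove it for all subsets of context-action pairs at once, after discarding $\mathcal O(CK)$ blocks of samples in expectation.

## 5 Theoretical Guarantees

As a baseline, `foGAMBITTS` satisfies the bound of a standard Thompson sampler that ignores treatments:
$$\mathrm{BR}^{fo}_T\lesssim(\sigma_1+\sigma_2)\sqrt{CKT}+BCK.\tag{2}$$
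We first treat the simpler partially online case and then give the main result. Appendix A contains all proofs.

### 5.1 Regret Analysis for `poGAMBITTS`

For an independent $X\sim P_{\mathcal X}$, define the offline error
$$\rho=\mathbb E\max_a|\langle\theta_2,\psi^{off}_{X,a}-\psi_{X,a}\rangle|.$$

**Theorem 1.** *Let $\sigma_2>0$ and $L=\log(2+TB^2/\sigma_2^2)$. Then*
$$\mathrm{BR}^{po}_T\lesssim\sigma_2\sqrt{dT\log K}+\rho T+Bd^2L^2 .$$
*If $KL(\xi^{off}_{x,a}\|\xi^{\theta_1}_{x,a})\le\varepsilon$ for all $(x,a)$, then $\rho\le\sigma_1\sqrt{2\varepsilon}$. If each $\xi^{off}_{x,a}$ is the empirical law of $n$ simulator draws, then $\rho\le\sigma_1\sqrt{2\log(2K)/n}$.*

Corollary 1 of Brooks et al. gives $\widetilde{\mathcal O}(\sigma_2d\sqrt T+T\sqrt{\varepsilon T})$. For $\sqrt T$ regret, that bound requires $\varepsilon$ of order $T^{-2}$, whereas order $T^{-1}$ suffices here. Theorem 1 also covers empirical laws of continuous treatments, whose KL error is infinite.

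### 5.2 Regret Analysis for `foGAMBITTS`

**Theorem 2 (Main result).** *For all priors as in Section 3 and all $T\ge1$, `foGAMBITTS` satisfies both*
$$\mathrm{BR}^{fo}_T\lesssim\sigma_1\sqrt{CKT}+\sigma_2\sqrt{dT\log K}+BCK\log^5K\tag{3}$$
*and*
$$\mathrm{BR}^{fo}_T\lesssim\sigma_1\sqrt{CKT\log K}+\sigma_2\sqrt{dT\log K}+BCK.\tag{4}$$

When reward noise dominates, these bounds improve on (2) as soon as $d\log K\ll CK$. The range of useful embedding dimensions thus grows from $\sqrt{CK}$ to $CK/\log K$.

**Theorem 3.** *Let $k=\lfloor\log_2K\rfloor$. Suppose $k\le d\le Ck$, $\sigma_1\le B$, and $T\ge\max\{CK,(\sigma_2d/B)^2\}$. There is an instance of the model in Section 3 on which every agent has*
$$\mathrm{BR}_T\gtrsim\sigma_1\sqrt{CKT}+\sigma_2\sqrt{dT\log K}+BCK.$$

In this range, (3) is optimal up to a universal constant once its last term is dominated by the other two. Before that point, (4) is optimal except for the factor $\sqrt{\log K}$ in its first term.

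An additive term of order $CK$ also arises in the proof of (1), although the statement omits it. Theorem 3 shows that such a term is necessary. We do not rely on that proof. In its arXiv version, one step gives the treatments of the optimal and selected actions the same conditional law, which can fail because the optimal action depends on $\theta_1$.

## 6 Discussion and Future Work

Learning the generator and learning the reward model have additive costs, and unmodified Thompson sampling attains both optimal rates. Some gaps remain. At short horizons, our upper and lower bounds can differ by $\sqrt{\log K}$. We do not establish the sharp reward term when $d$ lies outside the range of Theorem 3. Finally, the analysis uses i.i.d. contexts, independent priors and linear rewards, and it would be useful to know which of these can be relaxed.

## A Further Theoretical Discussion

- A.1 sets up notation and proves the information bounds.
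- A.2 proves the baseline (2).
- A.3 proves Theorem 1.
- A.4 proves Theorem 2.
- A.5 proves Theorem 3.

### A.1 Preliminaries

Write
$$w=\theta_2,\qquad M=CK,\qquad \tau=T/M,\qquad \ell=\lceil\log_2K\rceil .$$
The letters $i,j$ denote context-action pairs. Let $J_t=(X_t,A_t)$, and let $N_t(j)$ count the plays of $j$ before round $t$. Given $\theta$, attach to each pair an independent i.i.d. sequence $(Z_{j,n},Y_{j,n})_{n\ge1}$, whose $n$th term is revealed at the $n$th play of $j$.

Let $\mathbb E_t$ denote expectation given $\mathcal D_t$, and set $\bar\xi_{t,j}=\mathbb E_t\xi^{\theta_1}_j$ and $\bar\psi_t(j)=\mathbb E_t\psi_j$. Draw a ghost context $X_0\sim P_{\mathcal X}$ independently of everything else, and put $I=(X_0,A^*(X_0))$. For $i=(x,a)$, define
$$p_t(i)=\mathbb P(A^*(x)=a\mid\mathcal D_t),\qquad\nu_t(i)=P_{\mathcal X}(x)p_t(i),\qquad u_t(i)=\mathbb E_t[w\mid I=i]-\mathbb E_tw .$$
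Given $\mathcal D_t$, both $I$ and $J_t$ have law $\nu_t$, and $J_t$ is independent of $(\theta,X_0)$. Since $(\theta,X_t)$ and $(\theta,X_0)$ have the same law,
$$\mathrm{BR}_T=\sum_t\mathbb E\langle w,\psi_I-\psi_{J_t}\rangle .\tag{5}$$

We use five standard facts.

**(F1)** If $U$ is $s$-subgaussian, then $\mathbb Ee^{U^2/(4s^2)}\le\sqrt2$ and $\mathbb EU^4\lesssim s^4$. Conversely, if $\mathbb Ee^{U^2/s^2}\le e$, then $U-\mathbb E[U\mid\mathcal G]$ is $\mathcal O(s)$-subgaussian for every $\sigma$-field $\mathcal G$. Indeed, convexity gives $\mathbb E\exp((U-\mathbb E[U\mid\mathcal G])^2/(4s^2))\le e$, and a centered variable with this property is $\mathcal O(s)$-subgaussian [Vershynin, 2018, Proposition 2.5.2].

**(F2)** If $U-\mathbb E_QU$ is $s$-subgaussian under $Q$, the Donsker–Varadhan inequality gives $(\mathbb E_PU-\mathbb E_QU)^2\le2s^2KL(P\|Q)$.

**(F3)** The squared Hellinger distance $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most $\min\{2,KL(P\|Q)\}$. By Cauchy–Schwarz, for every constant $y$,
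$$(\mathbb E_PY-\mathbb E_QY)^2\le2h^2(P,Q)\big(\mathbb E_P(Y-y)^2+\mathbb E_Q(Y-y)^2\big).$$

**(F4)** If $I,J$ are i.i.d. on a finite set and $u,v$ map that set to $\mathbb R^d$, then
$$\mathbb E\langle u(I),v(I)\rangle\le\sqrt{d\,\mathbb E\langle u(I),v(J)\rangle^2}.$$
To see this, let $\Sigma=\mathbb Ev(J)v(J)^\top$, with pseudoinverse $\Sigma^+$, and write $\|u\|_\Sigma^2=u^\top\Sigma u$. Then $\langle u(I),v(I)\rangle\le\|u(I)\|_\Sigma\|v(I)\|_{\Sigma^+}$ and $\mathbb E\|v(I)\|^2_{\Sigma^+}\le d$. Apply Cauchy–Schwarz.

**(F5)** Let $e_n$ be the average of the first $n$ terms of an independent $s$-subgaussian sequence. For $g>1$, put $\beta_g(n)=2s\sqrt{\log_+(g/n)/n}$. Lemma 9.3 of Lattimore and Szepesvári [2020], applied to both signs, gives
$$\mathbb P\big(\exists n\ge1:|e_n|\ge\beta_g(n)+y\big)\le\frac{30s^2}{gy^2}\qquad(y>0).$$
Integrating yields $\mathbb E\sup_{n\ge1}(|e_n|-\beta_g(n))_+\le11s/\sqrt g$. We set $\beta_g(0)=B$.

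We now define two measures of information, with $\mathcal L_t$ denoting a law given $\mathcal D_t$:
$$\kappa_t(i,j)=KL\big(\mathcal L_t(Z_t,Y_t\mid I=i,J_t=j)\ \big\|\ \mathcal L_t(Z_t,Y_t\mid J_t=j)\big),$$
$$\kappa'_t(i,j)=KL\big(\mathcal L_t(w,Z_t\mid I=i,J_t=j)\ \big\|\ \mathcal L_t(w\mid I=i)\otimes\bar\xi_{t,j}\big).$$
Abbreviate $\kappa_t=\kappa_t(I,J_t)$ and $\kappa'_t=\kappa'_t(I,J_t)$. Let $W_t=\max_{s\le t}\log(1/p_s(I))$ and $W_0=0$.

**Lemma 1.** *We have $\sum_t\mathbb E\kappa_t\le\log K$, $\ \sum_t\mathbb E\kappa'_t\le\log K$, and $\sum_t\mathbb E[W_t\kappa'_t]\lesssim\ell^2$.*

*Proof.* By Bayes' rule, the likelihood ratio in $\kappa_t(i,j)$ is $p_{t+1}(i)/p_t(i)$. Telescoping gives $\sum_t\mathbb E\kappa_t\le\mathbb E\log(1/p_1(I))\le\log K$.

For $i=(x,a)$, let $q_t(i)=\mathbb P(A^*(x)=a\mid\mathcal D_t,w)$. The posterior is a product, so $Z_t$ has law $\bar\xi_{t,j}$ given $(\mathcal D_t,w,J_t=j)$. Once $Z_t$ is also given, $Y_t$ is independent of $\theta_1$. Hence the likelihood ratio in $\kappa'_t(i,j)$ is $q_{t+1}(i)/q_t(i)$. Telescoping from round $s$,
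$$\mathbb E\Big[\sum_{t\ge s}\kappa'_t\ \Big|\ \mathcal D_s,I\Big]\le\mathbb E\Big[\log\frac1{q_s(I)}\ \Big|\ \mathcal D_s,I\Big]\le\log\frac1{p_s(I)} .$$
The last step is Jensen's inequality, since $\mathcal L_s(w\mid I=i)$ has density $q_s(i)/p_s(i)$ with respect to $\mathcal L_s(w)$. Taking $s=1$ proves the second claim.

The sequence $W_s$ is nondecreasing, and $W_s$ is determined by $(\mathcal D_s,I)$. Therefore
$$\sum_t\mathbb E[W_t\kappa'_t]=\sum_s\mathbb E\Big[(W_s-W_{s-1})\sum_{t\ge s}\kappa'_t\Big]\le\sum_s\mathbb E[(W_s-W_{s-1})W_s]\le\mathbb EW_T^2 .$$
Fix $i=(x,a)$ and let $\zeta$ be the first time that $p_t(i)<e^{-y}$. Then
$$\mathbb P(A^*(x)=a,\ \zeta\le T)=\mathbb E[p_\zeta(i)\mathbf 1\{\zeta\le T\}]\le e^{-y}.$$
Summing over $a$ and averaging over $x$ gives $\mathbb P(W_T>y)\le Ke^{-y}$. Thus $\mathbb EW_T^2\lesssim\ell^2$. ∎

### A.2 Baseline Upper Regret Bound

If $T\le M$, the regret is at most $2BM$. In A.2 and A.4 we therefore assume $\tau>1$.

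**Lemma 2.** *For $n\ge1$, let $e_{j,n}$ be the average of the first $n$ terms of a sequence that, given $\theta$, is i.i.d. and $s$-subgaussian. Suppose these sequences are independent of $X_0$ given $\theta$, and $|e_{j,0}|\le B$. With $e_t(j)=e_{j,N_t(j)}$,*
$$\sum_t\mathbb E\big[|e_t(I)|+|e_t(J_t)|\big]\lesssim s\sqrt{MT}+BM .$$

*Proof.* Each value of $(J_t,N_t(J_t))$ occurs at most once, so
$$\sum_t\beta_\tau(N_t(J_t))\le M\Big(B+\int_0^\tau2s\sqrt{\frac{\log(\tau/y)}{y}}\,dy\Big)\lesssim BM+s\sqrt{MT}.\tag{6}$$
Given $(\theta,X_0)$, the pair $I$ is fixed. Hence (F5) gives $\mathbb E|e_t(I)|\le\mathbb E\beta_\tau(N_t(I))+11s/\sqrt\tau$. We may replace $I$ by $J_t$ on the right, and then (6) bounds the sum over $t$.

For $e_t(J_t)$, rounds with $N_t(J_t)\le\tau$ contribute at most $M(B+\sum_{1\le n\le\tau}s/\sqrt n)$. In the other rounds, use $|e|\le y+e^4/y^3$ with $y=s/\sqrt\tau$. By (F1), these rounds contribute
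$$\lesssim Ty+My^{-3}\sum_{n>\tau}s^4/n^2\lesssim s\sqrt{MT}.\qquad∎$$

Let $\hat Y_t(j)$ and $\hat\psi_t(j)$ be the average reward and average treatment observed at $j$ before round $t$. Both are zero if $N_t(j)=0$. Define
$$R^Y_t(j)=\langle w,\psi_j\rangle-\hat Y_t(j),\qquad R^Z_t(j)=\langle w,\psi_j-\hat\psi_t(j)\rangle .$$
Lemma 2 applies to $R^Z$ with $s=\sigma_1$, and to $R^Y$ with $s=\sigma:=\sqrt{\sigma_1^2+\sigma_2^2}$. Since $\mathbb E\hat Y_t(I)=\mathbb E\hat Y_t(J_t)$, equation (5) gives $\mathrm{BR}^{fo}_T=\sum_t\mathbb E[R^Y_t(I)-R^Y_t(J_t)]$. This proves (2).

### A.3 Upper Regret Bound for `poGAMBITTS`

*Proof of Theorem 1.* The two bounds on $\rho$ follow from (F2) and from the usual bound on the expected maximum of $2K$ subgaussian variables.

Condition on the offline model. In this proof only, define $I,p_t,\nu_t,u_t,\kappa_t$ using $A^\circ(x)=\arg\max_a\langle w,\psi^{off}_{x,a}\rangle$ in place of $A^*(x)$. The posterior of $w$ does not involve the treatment model, so $J_t$ still has conditional law $\nu_t$. Lemma 1 still applies, because its proof never uses optimality. Replacing $A^*$ by $A^\circ$ loses at most twice the largest error in an action's mean reward. Hence
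$$\mathrm{BR}^{po}_T\le2\rho T+\sum_t\mathbb E\langle u_t(I),\psi_I\rangle .$$

Let $V_t=\sigma_2^2\,\mathrm{Id}+\sum_{s<t}Z_sZ_s^\top$ and $\hat w_t=V_t^{-1}\sum_{s<t}Y_sZ_s$. By Theorem 2 of Abbasi-Yadkori et al. [2011], outside an event $F$ of probability at most $e^{-L}$, for all $t\le T$,
$$\|w-\hat w_t\|_{V_t}\le\sigma_2\Big(1+\sqrt{2L+\log(\det V_t/\det V_1)}\Big)\le\sigma_2r,\qquad r:=1+\sqrt{(d+2)L}.$$
Here we used $\det V_{T+1}/\det V_1\le e^{dL}$.

Put $\mathcal Z_t=\{z:r\|z\|_{V_t^{-1}}\le1\}$. Each round with $Z_t\notin\mathcal Z_t$ multiplies $\det V_t$ by at least $1+r^{-2}$, so there are at most $2r^2dL$ such rounds. Split $\psi_j$ into its integrals over $\mathcal Z_t$ and over the complement. The complement contributes at most
$$2B\sum_t\mathbb P(Z_t\notin\mathcal Z_t)\lesssim Bd^2L^2.$$
By (F4), Jensen's inequality and Cauchy–Schwarz, the other part contributes at most
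$$\Big(dT\sum_t\mathbb E\big[\langle u_t(I),Z_t\rangle^2\mathbf 1\{Z_t\in\mathcal Z_t\}\big]\Big)^{1/2}.\tag{7}$$

Since $\theta_1$ is fixed, the two laws in $\kappa_t(i,j)$ have the same $Z$-marginal. Given $Z=z$, their mean rewards differ by $\langle u_t(i),z\rangle$. For $z\in\mathcal Z_t$, apply (F3) with $y$ equal to $\langle\hat w_t,z\rangle$ clipped to $[-B,B]$. Each second moment is at most $2\sigma_2^2$, plus $4B^2$ times the corresponding conditional probability that $\|w-\hat w_t\|_{V_t}>\sigma_2r$. Thus each expectation in (7) is at most $8\sigma_2^2\mathbb E\kappa_t+32B^2\mathbb P(F)$. Lemma 1 and $TB^2e^{-L}\le\sigma_2^2$ show that (7) is $\lesssim\sigma_2\sqrt{dT\log K}$. ∎

### A.4 Upper Regret Bounds for `foGAMBITTS`

By Hoeffding's lemma, we may assume $\sigma_1\le B$. We may also assume $\sigma_1,\sigma_2>0$, as the remaining cases follow by taking limits. Adding and subtracting $\hat\psi_t$ in (5) gives
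$$\mathrm{BR}^{fo}_T=\sum_t\mathbb E[R^Z_t(I)-R^Z_t(J_t)]+G+H,\tag{8}$$
where
$$G=\sum_t\mathbb E\langle u_t(I),\bar\psi_t(I)\rangle,\qquad H=\sum_t\mathbb E\langle u_t(I),\hat\psi_t(I)-\bar\psi_t(I)\rangle .$$
By Lemma 2, the first sum in (8) is $\lesssim\sigma_1\sqrt{MT}+BM$.

#### A.4.1 Bounding the Reward Term

**Lemma 3.** *For every integer $n_0\ge1$,*
$$G\lesssim BMn_0+\sigma\sqrt{dT\ell}+\sigma_1\ell\sqrt{dT/n_0}.$$

*Proof.* Call $j$ *tame* at time $t$ if $n:=N_t(j)\ge n_0$ and
$$\mathbb E_t\exp\Big(\frac{nR^Y_t(j)^2}{4\sigma^2}\Big)\le e^n,\qquad\mathbb E_t\exp\Big(\frac{nR^Z_t(j)^2}{4\sigma_1^2}\Big)\le e^n .\tag{9}$$
Tameness is determined by $\mathcal D_t$.

*Few plays are not tame.* Fix $j$ and $n\ge1$. Since $J_t$ is independent of $\theta$ given $\mathcal D_t$,
$$\sum_t\mathbb E\Big[\mathbf 1\{J_t=j,N_t(j)=n\}\,\mathbb E_te^{nR^Y_t(j)^2/(4\sigma^2)}\Big]=\mathbb E\sum_t\mathbf 1\{J_t=j,N_t(j)=n\}\,e^{nR^Y_t(j)^2/(4\sigma^2)}.$$
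At most one indicator is nonzero, and on it $R^Y_t(j)$ is the error of the first $n$ samples of $j$. By (F1), the right side is at most $\sqrt2$. The same holds for $R^Z$. By Markov's inequality, the expected number of plays of pairs that are not tame is at most
$$M\Big(n_0+2\sqrt2\sum_{n\ge1}e^{-n}\Big)\le M(n_0+2).$$
Use $|\langle u_t,\bar\psi_t\rangle|\le2B$ on these pairs, and apply (F4) with $v(j)=\bar\psi_t(j)\mathbf 1\{j\text{ tame}\}$. This gives
$$G\le2BM(n_0+2)+\Big(dT\sum_t\mathbb E\big[\langle u_t(I),\bar\psi_t(J_t)\rangle^2\mathbf 1\{J_t\text{ tame}\}\big]\Big)^{1/2}.\tag{10}$$

Now fix $\mathcal D_t$, a tame $j$ with $n=N_t(j)$, and a pair $i$ with $\nu_t(i)>0$. The posterior is a product, so $\langle u_t(i),\bar\psi_t(j)\rangle=\Delta-\Delta'$, where
$$\Delta=\mathbb E_t[\langle w,\psi_j\rangle\mid I=i]-\mathbb E_t\langle w,\psi_j\rangle,\qquad\Delta'=\mathbb E_t[\langle w,\psi_j-\bar\psi_t(j)\rangle\mid I=i].$$

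*Bounding $\Delta$.* Given $J_t=j$, the centered reward equals
$$\big(Y_t-\langle w,\psi_j\rangle\big)+\big(R^Y_t(j)-\mathbb E_tR^Y_t(j)\big).$$
The first summand is $\sigma$-subgaussian given $\theta$. The second is a function of $\theta$, and it is $\mathcal O(\sigma)$-subgaussian by (9), Jensen's inequality with exponent $1/n$, and (F1). Hence (F2) gives $\Delta^2\lesssim\sigma^2\kappa_t(i,j)$.

*Bounding $\Delta'$.* Realize the reference law in $\kappa'_t(i,j)$ as follows. Draw $w\sim\mathcal L_t(w\mid I=i)$ and $\theta'_1\sim\mathcal L_t(\theta_1)$ independently. Then draw $Z\sim\xi_j^{\theta'_1}$, whose mean we denote by $\psi'_j$. Call the joint law $Q$, and let $R'=\langle w,\psi'_j-\hat\psi_t(j)\rangle$.

The $Q$-law of $(\theta_1',w)$ has density at most $1/p_t(i)$ with respect to the posterior. By (9),
$$\mathbb E_Q\exp\big(nR'^2/(4\sigma_1^2)\big)\le e^n/p_t(i).$$
Jensen's inequality with exponent $1/(n+\log(1/p_t(i)))$ then gives
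$$\mathbb E_Qe^{R'^2/s^2}\le e,\qquad s^2:=4\sigma_1^2\Big(1+\frac{\log(1/p_t(i))}n\Big).$$
Furthermore,
$$\langle w,Z-\bar\psi_t(j)\rangle=\langle w,Z-\psi'_j\rangle+\big(R'-\mathbb E_Q[R'\mid w]\big).$$
The first summand is $\sigma_1$-subgaussian given $(\theta'_1,w)$. By (F1), the left side is therefore centered and $\mathcal O(s)$-subgaussian under $Q$. Under the other law in $\kappa'_t(i,j)$, its mean is $\Delta'$. Hence (F2) gives $\Delta'^2\lesssim s^2\kappa'_t(i,j)$.

By these two bounds and Lemma 1, the sum over $t$ in (10) is
$$\lesssim\sum_t\mathbb E\big[\sigma^2\kappa_t+\sigma_1^2(1+W_t/n_0)\kappa'_t\big]\lesssim\sigma^2\ell+\sigma_1^2\ell^2/n_0.\qquad∎$$

We also need to control $u_t(I)$ along individual treatments, rather than only along their means.

**Lemma 4.** *We have*
$$\sum_t\mathbb E\sum_j\nu_t(j)\int\langle u_t(I),z\rangle^2\,\bar\xi_{t,j}(dz)\le16(B^2+\sigma_2^2)\ell .$$

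*Proof.* Fix $\mathcal D_t,i,j$. Let $P$ and $P_0$ be the first and second laws of $(Z,Y)$ in $\kappa_t(i,j)$. Define a third law $P'$ by drawing $(w,Z)\sim\mathcal L_t(w\mid I=i)\otimes\bar\xi_{t,j}$ and then generating $Y$ from the reward model. Data processing gives $KL(P\|P')\le\kappa'_t(i,j)$. By the triangle inequality for $h$,
$$h^2(P',P_0)\le2\kappa_t(i,j)+2\kappa'_t(i,j).$$
Both $P'$ and $P_0$ have $Z$-marginal $\bar\xi_{t,j}$. Given $Z=z$, their mean rewards differ by $\langle u_t(i),z\rangle$, and their second moments are at most $B^2+\sigma_2^2$. Applying (F3) conditionally on $Z$ gives
$$\int\langle u_t(i),z\rangle^2\,\bar\xi_{t,j}(dz)\le4(B^2+\sigma_2^2)\,h^2(P',P_0).$$
Average over $i,j,\mathcal D_t$ and apply Lemma 1. ∎

#### A.4.2 Bounding the Error in Empirical Treatment Means

Given $\mathcal D_t$, draw $(\theta'_1,w')$ from the posterior, independently of $(\theta,X_0)$. In this subsection, a prime on a treatment quantity means that it is computed with $\theta'_1$. Put $\delta_t(j)=\hat\psi_t(j)-\psi'_j$. The product form of the posterior has two consequences.

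**(P1)** For $v\in\{w,w'\}$, the triple $(\theta'_1,v,\mathcal D_t)$ has the law of $(\theta_1,w,\mathcal D_t)$ and is independent of $X_0$.

**(P2)** Given $\mathcal D_t$, the variables $\theta'_1$, $w'$ and $(w,I)$ are independent. Hence, for vectors $f(j)$ determined by $(\theta'_1,\mathcal D_t)$,
$$\mathbb E\langle u_t(I),f(I)\rangle=\mathbb E\langle w-w',f(I)\rangle .$$

For sets of pairs $U_t$ determined by $\mathcal D_t$, define
$$H(U)=\sum_t\mathbb E\big[\mathbf 1\{I\in U_t\}\langle u_t(I),\delta_t(I)\rangle\big].$$
If every $U_t$ contains all pairs, then $H(U)=H$.

**Lemma 5.** *We have $H(U)\lesssim\sigma_1\sqrt{MT}+BM+\sigma_1\sqrt\ell\,\Phi(U)$, where*
$$\Phi(U)=\mathbb E\sum_{t:\,J_t\in U_t,\ N_t(J_t)\ge1}N_t(J_t)^{-1/2}.$$
*In particular, $H\lesssim\sigma_1\sqrt{MT\ell}+BM$.*

*Proof.* Use (F5) with $s=\sigma_1$ and $g=K^2\tau$. For $v\in\{w,w'\}$,
$$|\langle v,\delta_t(I)\rangle|\le\beta_g(N_t(I))+\sum_a\big(|\langle v,\delta_t(X_0,a)\rangle|-\beta_g(N_t(X_0,a))\big)_+ .$$
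By (P1) and (F5), the sum over $a$ has expectation at most $11K\sigma_1/\sqrt g=11\sigma_1/\sqrt\tau$. For $n\ge1$, we have $\beta_g(n)\le\beta_\tau(n)+3\sigma_1\sqrt{\ell/n}$. Now apply (P2), replace $I$ by $J_t$ in $\mathbf 1\{I\in U_t\}\beta_g(N_t(I))$, and use (6). This proves the first claim.

By Cauchy–Schwarz, any $T'$ rounds that involve at most $M'$ distinct pairs and have $N_t(J_t)\ge1$ satisfy
$$\sum N_t(J_t)^{-1/2}\le2\sqrt{M'T'}.\tag{11}$$
Taking $M'=M$ and $T'\le T$ proves the second claim. ∎

Lemma 5 is enough for (4). To prove (3), assume $\tau\ge\ell^5$ and set
$$m=\lfloor\tau/\ell^5\rfloor,\qquad b=\lfloor\ell\tau/m\rfloor\le2\ell^6,\qquad\gamma=bmd/M .$$
Cut the samples of each pair into blocks of length $m$, with centered sums
$$D_{j,k}=\sum_{n=(k-1)m+1}^{km}(Z_{j,n}-\psi_j).$$
For a set $S$ of pairs, let $\Sigma_S=\sum_{j\in S}\int zz^\top\xi^{\theta_1}_j(dz)$. For $j\in S$, the vector $D_{j,k}$ lies in the range of $\Sigma_S$ almost surely. Define
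$$\Lambda(S)=\sum_{j\in S}\sum_{k=1}^b\min\big\{1,\ \|D_{j,k}\|^2_{\Sigma_S^+}/\gamma\big\}.$$

**Lemma 6.** *We have $\mathbb E\max_S\Lambda(S)\le3M$.*

*Proof.* Fix $\theta_1$ and $S$. The summands of $\Lambda(S)$ are independent and lie in $[0,1]$. Also $\mathbb E\|D_{j,k}\|^2_{\Sigma_S^+}\le m\operatorname{tr}(\Sigma_S^+\Sigma_{\{j\}})$, and these traces sum over $j\in S$ to at most $d$. Hence $\mathbb E\Lambda(S)\le bmd/\gamma=M$.

Since $e^y\le1+(e-1)y$ on $[0,1]$, we obtain $\mathbb Ee^{\Lambda(S)}\le e^{(e-1)M}$. There are $2^M$ sets, so Jensen's inequality gives
$$\mathbb E\max_S\Lambda(S)\le\log\big(2^Me^{(e-1)M}\big)\le3M.\qquad∎$$

**Lemma 7.** *If $\tau\ge\ell^5$, then $H\lesssim\sigma_1\sqrt{MT}+BM+(B+\sigma_2)\ell^5\sqrt{dM}$.*

*Proof.* Define the set of *regular* pairs
$$S_t=\big\{j:\ \ell^{-1}\le M\nu_t(j)\le\ell,\quad\ell^{-1}\le N_t(j)/\tau\le\ell\big\}.$$
Then $H=H(S^c)+H(S)$.

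*Step 1: pairs that are not regular.* There are four ways to fail regularity.

- Rounds with $\nu_t(J_t)<1/(\ell M)$ number at most $T/\ell$ in expectation.
- Each $\nu_t(j)$ is a nonnegative martingale, so it ever exceeds $\ell/M$ with probability at most $M\nu_1(j)/\ell$. Rounds with $\nu_t(J_t)>\ell/M$ therefore involve at most $M/\ell$ distinct pairs in expectation.
- At most $T/\ell$ rounds have $1\le N_t(J_t)<\tau/\ell$.
- Each round with $N_t(J_t)>\ell\tau$ adds at most $(\ell\tau)^{-1/2}$ to $\Phi(S^c)$.

By (11) and Jensen's inequality, each case contributes at most $2\sqrt{MT/\ell}$ to $\Phi(S^c)$. Lemma 5 gives $H(S^c)\lesssim\sigma_1\sqrt{MT}+BM$.

*Step 2: splitting the error of a regular pair.* Put $\Sigma'=\Sigma'_{S_t}$. For $j\in S_t$, the vector $N_t(j)\delta_t(j)$ is the sum of at most $b$ complete block sums $D'_{j,k}$ and at most one incomplete block sum. Let
$$\Lambda'_t=\sum_{j\in S_t}\ \sum_{k\le N_t(j)/m}\min\big\{1,\ \|D'_{j,k}\|^2_{\Sigma'^+}/\gamma\big\}.$$
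This is a function of $(\theta'_1,\mathcal D_t)$, and its unprimed version is at most $\max_S\Lambda(S)$. By (P1) and Lemma 6, $\mathbb E\Lambda'_t\le3M$. By (P1) again, these $D'_{j,k}$ lie in the range of $\Sigma'$ almost surely.

Call a complete block *good* if $\|D'_{j,k}\|^2_{\Sigma'^+}\le\gamma$. Let $k_t(j)$ count the other complete blocks of $j$, so that $\sum_{j\in S_t}k_t(j)\le\Lambda'_t$. Write
$$\delta_t(j)=\delta^{\rm good}_t(j)+\delta^{\rm rest}_t(j),$$
where $\delta^{\rm good}_t(j)$ is the sum of the good blocks divided by $N_t(j)$. Set both parts, and $k_t(j)$, to zero for $j\notin S_t$.

*Step 3: good blocks.* Pair $j$ has at most $N_t(j)/m$ good blocks. By Cauchy–Schwarz,
$$\|\delta^{\rm good}_t(j)\|^2_{\Sigma'^+}\le\frac1{mN_t(j)}\sum_{k\text{ good}}\|D'_{j,k}\|^2_{\Sigma'^+}.$$
Using (P2), $\nu_t(j)\le\ell/M$ and $N_t(j)\ge\tau/\ell$, we get
$$\mathbb E\|\delta^{\rm good}_t(I)\|^2_{\Sigma'^+}\le\frac\ell M\cdot\frac\ell{m\tau}\cdot\gamma\,\mathbb E\Lambda'_t\le\frac{3\ell^2bd}T\le\frac{6\ell^8d}T .$$
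On $S_t$ we also have $1\le\ell M\nu_t(j)$. By (P2) and Lemma 4,
$$\sum_t\mathbb E\|u_t(I)\|^2_{\Sigma'}=\sum_t\mathbb E\sum_{j\in S_t}\int\langle u_t(I),z\rangle^2\,\bar\xi_{t,j}(dz)\le16(B^2+\sigma_2^2)\ell^2M .$$
A further application of Cauchy–Schwarz yields
$$\sum_t\mathbb E\langle u_t(I),\delta^{\rm good}_t(I)\rangle\lesssim(B+\sigma_2)\ell^5\sqrt{dM}.$$

*Step 4: the remaining blocks.* Fix $v\in\{w,w'\}$. For $j\in S_t$, let $\Gamma_t(j)$ be the largest value of $|\langle v,D'\rangle|$ over the observed block sums $D'$ of $j$, including the incomplete one. Set $\Gamma_t(j)=0$ for other pairs.

Apply (P1), followed by the subgaussian maximal inequality for partial sums within each of the first $b+1$ blocks. This gives
$$\mathbb P(\Gamma_t(j)>y)\le2(b+1)e^{-y^2/(2m\sigma_1^2)} .$$
Take $y_0=\sigma_1\sqrt{2m\log(K(b+1)^2)}\lesssim\sigma_1\sqrt{m\ell}$. Integrating the tail,
$$\mathbb E(\Gamma_t(j)-y_0)_+\lesssim\frac{\sigma_1\sqrt m}{K(b+1)}.$$
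The vector $\delta^{\rm rest}_t(j)$ involves at most $k_t(j)+1\le b+1$ blocks. Hence
$$|\langle v,\delta^{\rm rest}_t(I)\rangle|\le\frac\ell\tau\Big((k_t(I)+1)\,y_0+(b+1)\sum_a(\Gamma_t(X_0,a)-y_0)_+\Big).$$
By (P2), $\mathbb Ek_t(I)\le(\ell/M)\mathbb E\Lambda'_t\le3\ell$. By (P1), $X_0$ is independent of $\Gamma_t$. Therefore
$$\mathbb E|\langle v,\delta^{\rm rest}_t(I)\rangle|\lesssim\frac{\sigma_1\ell^{5/2}\sqrt m}\tau\le\frac{\sigma_1}{\sqrt\tau}.$$
Applying (P2) and summing over $t$ gives $\sum_t\mathbb E\langle u_t(I),\delta^{\rm rest}_t(I)\rangle\lesssim\sigma_1\sqrt{MT}$. Adding Steps 1, 3 and 4 proves the lemma. ∎

#### A.4.3 Combining the Bounds

*Proof of Theorem 2.* Note that $\ell\lesssim\log K$. If $d\ell\ge M$, both claims follow from (2). Assume from now on that $d\ell<M$, so that
$$\sigma_1\sqrt{dT\ell}\le\sigma_1\sqrt{MT}.\tag{12}$$

For (4), insert Lemma 3 with $n_0=1$ and Lemma 5 into (8). By (12),
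$$\mathrm{BR}^{fo}_T\lesssim\sigma_1\sqrt{MT\ell}+\sigma_2\sqrt{dT\ell}+BM.$$

For (3), first suppose $\tau<\ell^9$. Then $\sigma_1\sqrt{MT\ell}=\sigma_1M\sqrt{\tau\ell}\le BM\ell^5$, so (3) follows from (4).

If $\tau\ge\ell^9$, insert Lemma 3 with $n_0=\ell$ and Lemma 7 into (8). By (12),
$$\mathrm{BR}^{fo}_T\lesssim\sigma_1\sqrt{MT}+\sigma_2\sqrt{dT\ell}+BM\ell+(B+\sigma_2)\ell^5\sqrt{dM}.$$
Finally, $B\ell^5\sqrt{dM}\le BM\ell^5$ because $d\le M$, and $\sigma_2\ell^5\sqrt{dM}\le\sigma_2\sqrt{dT\ell}$ because $T\ge M\ell^9$. ∎

### A.5 Lower Regret Bound

The constructions below are standard, and the first follows Brooks et al. We include them to verify all three terms with independent priors and $C$ i.i.d. contexts.

*Proof of Theorem 3.* It suffices to give one instance for each term and then choose the instance for the largest term.

In the first two instances, contexts are uniform, $\theta_2$ is the first basis vector $\mathbf e_1$, and $Y_t=\langle\mathbf e_1,Z_t\rangle$. Each context has an independent, uniformly chosen special action. Fix $x$ and $t$. Let $P_a$ be the law of $\mathcal D_t$ when $a$ is special in $x$, and let $P_0$ be its law when $x$ has no special action. Given $X_t=x$, the agent picks the special action with probability at most
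$$\frac1K+\frac1K\sum_aTV(P_0,P_a).\tag{13}$$
Also, $\sum_a\mathbb E_{P_0}N_t(x,a)=(t-1)/C$.

*Treatment noise.* Let $Z=\pm\sigma_1\mathbf e_1$. The plus sign has probability $1/2+\alpha$ for the special action and $1/2$ otherwise, where $\alpha=\sqrt{M/(32T)}<1/4$. The chain rule gives $KL(P_0\|P_a)\le4\alpha^2\mathbb E_{P_0}N_t(x,a)$. By Pinsker's and Jensen's inequalities, (13) is at most $1/2+\sqrt{2\alpha^2T/M}=3/4$. Each mistake costs $2\sigma_1\alpha$, so $\mathrm{BR}_T\ge\sigma_1\sqrt{MT}/12$.

*Initial exploration.* Let $Z=B\mathbf e_1$ for the special action and $Z=0$ otherwise. Then $TV(P_0,P_a)\le P_0(N_t(x,a)\ge1)$, so (13) is at most $1/2+(t-1)/M$. Each of the first $\lfloor M/4\rfloor+1\le T$ rounds has expected regret at least $B/4$. Thus $\mathrm{BR}_T\ge BM/16$.

*Reward noise.* Let $C'=\lfloor d/k\rfloor\le C$, so that $C'k\ge d/2$. Make the contexts uniform on $C'$ points, and give each its own block of $k$ coordinates. Fix a surjection $a\mapsto s(a)$ from the actions onto $\{-1,1\}^k$. In context $x$, action $a$ deterministically produces $Bs(a)/\sqrt k$ in block $x$ and zero elsewhere.

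Let the reward noise be $\mathcal N(0,\sigma_2^2)$. Draw $v$ uniformly from $\{-1,1\}^{C'k}$ and set
$$\theta_2=\frac{\alpha\sqrt k}B\,v,\qquad\alpha=\frac{\sigma_2}2\sqrt{\frac{C'}T},$$
padded with zeros. Then $\|\theta_2\|_2^2\le\sigma_2^2d^2/(4B^2T)\le1$.

Flipping one coordinate of $v$ changes the law of $\mathcal D_t$ by at most $(T/C')\cdot2\alpha^2/\sigma_2^2=1/2$ in KL divergence, and hence by at most $1/2$ in total variation. Each coordinate of $s(A_t)$ therefore disagrees with the corresponding coordinate of $v$ in block $X_t$ with probability at least $1/4$. Each disagreement costs $2\alpha$, so
$$\mathrm{BR}_T\ge\frac{Tk\alpha}2=\frac{\sigma_2k\sqrt{C'T}}4\ge\frac{\sigma_2\sqrt{dkT}}6.\qquad∎$$
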